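# On the use of convexity for the optimization of abstaining classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract** An abstaining classifier can be built from two points of an ROC curve. Pietraszek (2007) showed that if the curve has a nonvanishing second derivative and the abstention rate is bounded, then the best such classifier is unique and abstains as often as the bound permits. We give a short proof of this theorem that needs only strict concavity of the curve. When each point is described by the fraction of instances it labels positive, the abstention rate becomes linear and the total loss strictly convex. The theorem then follows because a strictly convex function is negative between any two of its zeros. The proof uses no derivatives, multipliers, posterior probabilities or quantiles. The same coordinates yield the optimal classifier path, the linear-time algorithm for convex hulls, and the bounded-improvement theorem, whose range of validity we correct.

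**Keywords** Abstaining classifiers · ROC analysis · Bounded abstention · Convexity

## 1 Introduction

A classifier that may leave difficult instances undecided can be more accurate on the others. The undecided instances usually go to a human expert, whose time is limited. It is therefore natural to bound the abstention rate and minimize the cost per classified instance, or to bound this cost and minimize the abstention rate. Pietraszek (2005, 2007) introduced these problems for ROC curves as the *bounded-abstention* and *bounded-improvement* models.

The central result on these models is Theorem 3 of Pietraszek (2007). It says that on a concave ROC curve with nonzero second derivative, the bounded-abstention optimum is unique and meets its bound with equality. The original argument derives a Lagrange condition, differentiates it, and follows its solution as the abstention rate grows. A further derivative calculation treats classifiers that abstain less than they may. Later work approaches such problems by constructing a threshold rule from posterior probabilities and comparing it with every competitor.

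We prove the theorem without constructing or characterizing the optimum. The whole proof consists of the substitution in Sect. 3 and the few lines following Theorem 1. The rest of the paper shows that the same substitution also gives the accompanying results.

Section 2 fixes the notation and Sect. 3 introduces the coordinates. Section 4 treats the two bounded models, and Sect. 5 gives an example of their boundary behavior. Section 6 compares the proof with related work, and Sect. 7 concludes.

## 2 Background and notation

Let $N,P>0$ be the proportions of negative and positive instances, so that $N+P=1$. A false positive costs $c_{21}>0$, a false negative costs $c_{12}>0$, and correct decisions cost nothing.

### 2.1 ROC curves

An *ROC curve* is a continuous, nondecreasing, concave function $f:[0,1]\to[0,1]$ with $f(0)=0$ and $f(1)=1$. It maps the false positive rate to the true positive rate. If $f''$ exists and is nonzero on $(0,1)$, then it is negative and $f$ is strictly concave. A piecewise linear $f$ is called an *ROC convex hull* (ROCCH).

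### 2.2 Abstaining classifiers

An *abstaining classifier* is a pair of false positive rates $0\le x\le y\le 1$, belonging to two nested binary classifiers on the curve. It returns their common label when they agree and abstains otherwise. Its *abstention rate* $k$, *total loss* $L$ and *cost per classified instance* $rc$ are

$$
\begin{aligned}
k&=N(y-x)+P\bigl(f(y)-f(x)\bigr),\\
L&=c_{21}Nx+c_{12}P\bigl(1-f(y)\bigr),\\
rc&=L/(1-k).
\end{aligned}\tag{1}
$$

These are the definitions in Eq. (11) of Pietraszek (2007), with $x=fp_\alpha$ and $y=fp_\beta$. Only the pair $(0,1)$ has $k=1$, and its cost is undefined.

## 3 Abstaining classifiers in rate coordinates

The binary classifier at $x$ labels a fraction

$$m(x)=Nx+Pf(x)$$

of all instances positive. The function $m$ is an increasing concave bijection of $[0,1]$. Its inverse $h$ is therefore continuous, increasing and convex. To check convexity, apply $h$ to both sides of

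$$m\bigl(th(u)+(1-t)h(u')\bigr)\ \ge\ tu+(1-t)u',\qquad 0<t<1.$$

If $f$ is strictly concave, this inequality is strict for $u\ne u'$, so $h$ is strictly convex.

We describe an abstaining classifier by $z=(u,v)=(m(x),m(y))$ and call $[u,v]$ its *window*. The classifiers form the triangle $T=\{0\le u\le v\le1\}$, whose corner $\omega=(0,1)$ always abstains. Since $Pf(y)=v-Nh(v)$, the definitions (1) become

$$
k=v-u,\qquad L=\underbrace{c_{21}Nh(u)}_{A(u)}+\underbrace{c_{12}\bigl(Nh(v)-v+P\bigr)}_{B(v)}. \tag{2}
$$

Thus $k$ is linear, while $A$ and $B$ inherit the (strict) convexity of $h$. For any number $r$, put

$$G_r=L-r(1-k). \tag{3}$$

This function is convex on $T$, and strictly convex if $f$ is strictly concave. It vanishes at $\omega$, and elsewhere it has the sign of $rc-r$.

## 4 Bounded models

### 4.1 Bounded-abstention model

> **Given** An ROC curve $f$, the costs $c_{12},c_{21}$, and a bound $k_{\max}\in[0,1)$.
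>
> **Find** A classifier of least cost $rc$ in $F=\{z\in T: k(z)\le k_{\max}\}$.

#### 4.1.1 Optimal classifier for a strictly concave curve

**Theorem 1** *If $f$ is strictly concave, then for every $k_{\max}\in[0,1)$ there is exactly one optimal classifier, and its abstention rate is $k_{\max}$.*

*Proof* The set $F$ is compact, convex and nonempty, and $rc$ is continuous on it. Hence an optimal classifier $z$ exists. Let $r=rc(z)$, so that $G_r(z)=0$ and $G_r\ge0$ on $F$. A strictly convex function is negative between two of its zeros. Therefore *no point of $F$ lies strictly between two zeros of $G_r$*.

A second optimal classifier would be another zero, and its midpoint with $z$ would lie in $F$. So $z$ is unique.

The corner $\omega$ is also a zero. If $k(z)<k_{\max}$, the points close to $z$ on the segment from $z$ to $\omega$ would lie in $F$. So $k(z)=k_{\max}$. □

In particular, for each $k\in[0,1)$ exactly one classifier $z_k$ has least cost among those of rate $k$. For $k=1$ the only classifier is $z_1=\omega$. This proves all of Theorem 3 of Pietraszek (2007), under a weaker hypothesis.

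#### 4.1.2 The optimal classifier path

The original proof also describes the path $k\mapsto z_k$, and we now recover that description. Wherever the slopes of $f$ exist, define the marginal losses

$$
p(u)=A'(u)=\frac{c_{21}N}{N+Pf'(x)},\qquad q(v)=-B'(v)=\frac{c_{12}Pf'(y)}{N+Pf'(y)}. \tag{4}
$$

By convexity, $p$ is nondecreasing and $q$ is nonincreasing. Clearing the denominators and dividing by $c_{12}P^2$ shows that $q(v)-p(u)$ has the sign of

$$
X=f'(y)\left(f'(x)+\frac NP\Bigl(1-\frac{c_{21}}{c_{12}}\Bigr)\right)-\Bigl(\frac NP\Bigr)^2\frac{c_{21}}{c_{12}}. \tag{5}
$$

The equation $X=0$ is the Lagrange condition (15) of Pietraszek (2007).

**Theorem 2** *Let $f$ be strictly concave.*

(i) *If $f$ is differentiable on $(0,1)$, a classifier with $0<x\le y<1$ is optimal for its own abstention rate if and only if $X=0$.*

(ii) *The windows of the classifiers $z_k$ are nested, and the path $k\mapsto z_k$ is continuous on $[0,1]$.*

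*Proof* (i) At a fixed rate $k$ we minimize the convex function $A(u)+B(u+k)$ over $[0,1-k]$. An interior point is a minimum exactly when the derivative $p(u)-q(u+k)$ vanishes.

(ii) Let $k<k'$, $z_k=(u,v)$ and $z_{k'}=(u',v')$. Nesting is clear if $k'=1$, so let $k'<1$.

Suppose that $d=u'-u>0$. Then $v'-v>d$, so the points $(u',v+d)$ and $(u,v'-d)$ lie in $T$. Their rates are $k$ and $k'$. Convexity gives

$$B(v+d)+B(v'-d)\le B(v)+B(v'),$$

so their losses add up to at most $L(z_k)+L(z_{k'})$. This contradicts the uniqueness of $z_k$ and $z_{k'}$. If $d=v-v'>0$, the same argument applies to $(u-d,v')$ and $(u'+d,v)$, with $A$ in place of $B$.

Hence $u'\le u\le v\le v'$. It follows that $|u-u'|+|v-v'|=k'-k$, which gives continuity. □

#### 4.1.3 Optimal classifiers below the abstention bound

Without strict concavity, an optimal classifier may abstain less than it is allowed to. The next result contains Theorem 4 of Pietraszek (2007) and describes this exceptional case.

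**Theorem 3** *For every ROC curve and every $k_{\max}\in[0,1)$, some optimal classifier has rate exactly $k_{\max}$. If an optimal classifier $(x,y)$ has a smaller rate, then no classifier of any rate costs less, and $f$ is affine on $[0,x]$ and on $[y,1]$.*

*Proof* An optimal $z=(u,v)$ exists by compactness. Suppose that $k(z)<k_{\max}$, and let $r=rc(z)$. Then $F$ is a neighborhood of $z$ in $T$, so $z$ is a local minimum of $G_r$. By convexity it is a global minimum. Thus $G_r\ge0$ on $T$, and no classifier costs less than $r$.

Since $G_r$ is convex and vanishes at $z$ and $\omega$, it vanishes on the whole segment between them. The point of this segment with rate $k_{\max}$ is therefore optimal.

Finally, $L$ is affine along the segment, and hence so are its two convex summands $A$ and $B$. By (2), $h$ is affine on $[0,u]$ and on $[v,1]$. So $m$ and $f$ are affine on $[0,x]$ and on $[y,1]$. □

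Conversely, if $z\neq\omega$ and $f$ is affine on these two intervals, then $L$ and $1-k$ are both affine along the segment and vanish at $\omega$. The cost is then constant on the rest of the segment.

#### 4.1.4 The algorithm for a convex hull

Let $f$ be an ROCCH with $n$ pieces. The map $m$ sends these pieces to $n$ intervals, on each of which $p$ and $q$ are constant. Algorithm 1 narrows the window from whichever side has the smaller marginal loss. This choice is decided by the sign of (5), so it is the procedure of Pietraszek (2007, Sect. 5.1.3) written in rate coordinates.

**Algorithm 1** Bounded abstention on an ROCCH

```
u ← 0;  v ← 1
while v − u > k_max do
    S  ← the interval immediately to the right of u
    S' ← the interval immediately to the left of v
    if p(S) ≤ q(S') then  u ← min(right end of S, v − k_max)
    else                  v ← max(left end of S', u + k_max)
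end
return (x, y) = (h(u), h(v))
```

**Theorem 4** *For $k_{\max}\in[0,1)$, Algorithm 1 returns an optimal classifier after at most $n$ iterations.*

*Proof* Every iteration except possibly the last removes a whole interval from the window. So there are at most $n$ iterations, and the final rate is $k_{\max}$.

By the monotonicity of $p$ and $q$, the value $\min\{p(S),q(S')\}$ never decreases during the run. Let $\lambda$ be its value in the last iteration, and let $(\bar u,\bar v)$ be the final point. Apart from breakpoints, $p\le\lambda$ to the left of $\bar u$ and $p\ge\lambda$ to its right. Likewise, $q\le\lambda$ to the right of $\bar v$ and $q\ge\lambda$ to its left. Hence $(\bar u,\bar v)$ minimizes both terms of

$$G_\lambda(u,v)=\int_0^u(p-\lambda)+\int_v^1(q-\lambda).$$

In particular, it minimizes $L$ among classifiers of rate $k_{\max}$. By Theorem 3 it is optimal. □

### 4.2 Bounded-improvement model

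> **Given** An ROC curve $f$, the costs $c_{12},c_{21}$, and a bound $rc_{\max}$.
>
> **Find** A classifier $z\ne\omega$ of least abstention rate subject to $rc(z)\le rc_{\max}$.

#### 4.2.1 Optimal classifier for a strictly concave curve

Let $rc^*$ be the least cost at rate $0$, and let $rc_0$ be the infimum of the cost over all $z\ne\omega$.

**Theorem 5** *Let $f$ be strictly concave. If $rc_0<rc_{\max}\le rc^*$, there is exactly one optimal classifier, and its cost is $rc_{\max}$. If $rc_{\max}\le rc_0$, no classifier meets the bound.*

*Proof* A classifier of cost $rc_0$ would be optimal for every abstention bound above its own rate, contrary to Theorem 1. This proves the second claim.

For the first, let $r=rc_{\max}$. The compact set $\{G_r\le0\}$ contains a point other than $\omega$, so minimizing $k$ on it gives an optimal classifier. Suppose some optimal classifier costs less than $r$. Its rate is positive, because $r\le rc^*$. Narrowing its window slightly then lowers the rate and keeps the cost below $r$, a contradiction.

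So every optimal classifier costs exactly $r$. The midpoint of two distinct ones would have the same rate and $G_r<0$. It would be an optimal classifier of cost less than $r$, which we have just excluded. □

This is Theorem 5 of Pietraszek (2007), which is stated there for all bounds in $[0,rc^*]$. Our second claim shows that the bounds in $[0,rc_0]$ must be left out.

#### 4.2.2 The algorithm for a convex hull

Run Algorithm 1 with $k_{\max}=0$, regarding each move as continuous. By Theorem 4, every point after $\omega$ on the resulting path has least cost for its own rate. The last point of the path with $L\le rc_{\max}(1-k)$ therefore solves the bounded-improvement problem. If that point is $\omega$, the problem is infeasible. The inequality is linear along each move, so the point is found in $O(n)$ operations.

## 5 An example

Take $N=P=\tfrac12$, $c_{12}=c_{21}=1$ and $f(x)=(3x-x^2)/2$, so that $f''=-1$.

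*Bounded abstention* The condition $X=0$ reads $f'(x)f'(y)=1$. Since $f'\le\tfrac32$, it forces $y\le\tfrac56$, and hence $k\le m(\tfrac56)=\tfrac{125}{144}$. At larger rates $X<0$, so $p>q$ and the optimum has $x=0$. An argument that follows the solutions of $X=0$ does not reach these rates. The proof of Theorem 1 covers them without a separate case.

*Bounded improvement* We have $f(x)\le2x$ and $1-y\le2(1-f(y))$. By (1), this gives $1-k\le3L$, so $rc_0\ge\tfrac13$. On the other hand, $rc^*=\tfrac7{16}$, attained at $x=y=\tfrac12$. Thus most of the interval $[0,rc^*]$ consists of bounds that cannot be met.

## 6 Related work

The two models, the condition $X=0$ and the algorithm are due to Pietraszek (2005, 2007). So are the statements proved here, apart from the weaker hypotheses and the treatment of the boundary cases.

Chow (1970) found the optimal reject rule for a known distribution and analyzed its error–reject curve, whose convexity is classical. For the zero–one loss, Denis and Hebiri (2020) and Ndaoud et al. (2024) prove that thresholding the posterior is optimal at a fixed abstention rate, and that the resulting risk is monotone in that rate. Shekhar et al. (2019) also study classification under a bounded abstention rate. Franc et al. (2023) give necessary and sufficient optimality conditions for both bounded models with general losses. Bai and Jin (2026) give a short Neyman–Pearson argument for a related selection problem.

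These works optimize over general decision rules, and in that respect they go beyond Theorem 1. Their method is also the simplest earlier route to Theorem 1 that we know of. It requires the following steps:

1. Represent the curve by a distribution whose posterior is computed from $f'$.
2. Threshold the conditional Bayes risk at a quantile, and show that ties have probability zero.
3. Check that the resulting rule is given by two points of the curve.
4. Compare it with every rule of the same rate by an integral inequality, including the case of equality.
5. Show that every smaller rate costs strictly more.

The proof of Theorem 1 replaces these steps with the substitution (2) and one property of strictly convex functions. It needs no candidate optimum, and it obtains uniqueness and equality in the bound from the same observation.

The ingredients themselves are known. Hernández-Orallo et al. (2013) parametrize ROC curves by the fraction of positive predictions, and Ndaoud et al. (2024) locate an abstention window by the mass on one side of it. Replacing a ratio by the difference (3) is the standard device of fractional programming (Dinkelbach 1967). El-Yaniv and Wiener (2010) interpolate between selective classifiers to bound the risk–coverage trade-off. The proof of Theorem 4 is the usual argument for marginal allocation (Fox 1966). Our contribution is to combine the rate coordinates with the zero of $G_r$ at $\omega$, which reduces the theorem to a few lines.

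## 7 Summary and conclusions

In rate coordinates, the bounded-abstention model on a strictly concave ROC curve has a linear constraint and a strictly convex loss that vanishes at total abstention. Two optimal classifiers could be improved by averaging them. An optimal classifier below the bound could be improved by moving it toward total abstention. This proves Pietraszek's theorem without any smoothness assumption, including when the optimum lies on the boundary.

The same coordinates identify the Lagrange condition as the equality of two marginal losses. They also show that the convex hull algorithm is a greedy choice between these losses, and they give the bounded-improvement theorem on its exact range.
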